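# Bounding VC-Dimension by Differential Topology: Scope and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karpinski and Macintyre bound the VC-dimension of a smoothly parametrized family in terms of the number of parameters, the number of defining functions, and a bound on the number of connected components of generic fibres. We ask for a converse: can every class of finite VC-dimension be re-encoded so that their theorem applies to it? The answer is no. There is a class of VC-dimension at most 3 which embeds in no family satisfying their hypothesis. The obstruction survives bounded Boolean combinations with classes of bounded Littlestone dimension and with ample classes of bounded VC-dimension. On the other hand, all finite classes of VC-dimension 1, and all finite projective planes, embed with absolute constants. The general case of VC-dimension 2 is left open.

## 1 Introduction

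We refer to Karpinski and Macintyre [KM95], [KM97] for the topological approach to the VC-dimension of neural networks. Its first step, based on Warren [W68], applies to any smooth family whose generic fibres have boundedly many components. The activation function enters only afterwards, when those components are counted. It is remarked in [KM95] that some assumption on the smooth functions is needed. We ask whether this particular assumption is needed, once the inputs, the parameters and the functions may all be chosen freely. A positive answer would characterize finite VC-dimension topologically.

Several narrower kinds of representation are known to be insufficient. Finite projective planes have VC-dimension 2, but they cannot all be represented by halfspaces in one dimension [AMY17], or in one family definable in an o-minimal structure [CS18]. These results do not settle our question, since projective planes do satisfy the topological hypothesis (Theorem 2). The closest result we know is that of Chase, Chornomaz, Hanneke, Moran and Yehudayoff [CCHMY24]: embedding a class in an ample class may increase its VC-dimension exponentially. Their proof uses the contractibility of the cells of an ample class. In our setting the cells need not even be connected.

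Warren's induction passes from the parameter space to a hypersurface, and so lowers the dimension. From a suitable class C we build a class C⁺, still of VC-dimension at most 3, such that in any representation with prescribed bounds some hypersurface carries a copy of C. Repeating this exhausts the dimension.

The construction uses the girth Ramsey theorem of Reiher and Rödl [RR23] and Matoušek's (p,q)-theorem [M04]. Our use of the latter follows Chernikov and Simon [CS15] (cf. also [MY16]). The idea that all completions of a partial concept class can be forced to be complicated is from [AHHM21].

## 2 Formulation and Main Results

**2.1.** Let τ₁, …, τ_s be C^∞ functions from R^{k+ℓ} to R, and let Φ(v, y) be a Boolean combination of conditions τ_i(v, y) > 0 and τ_i(v, y) = 0. Write C_Φ for the family of sets {v ∈ R^k : Φ(v, β)}, where β ∈ R^ℓ.

As in [KM95], a *Θ-function* is a function τ_i(α, ·) with α ∈ R^k. An *F-function* is a map F : R^ℓ → R^r, with 1 ≤ r ≤ ℓ, whose coordinates are Θ-functions. For positive integers ℓ, s, B, say that Φ has *format* (ℓ, s, B) if, for every F-function F and almost every p ∈ R^r, the fibre F⁻¹(p) has at most B connected components.

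The hypothesis of [KM95, Theorem 1] implies this condition. The conclusion of that theorem is

VC-Dim(C_Φ) ≤ 2 log B + 16ℓ(log s + 1).  (1)

**2.2.** A *class* on X is a family of subsets of X. We call it *finite* if X is finite. The *trace* of a member c on N ⊆ X is c ∩ N.

A class C on X *embeds* in a class D on X′ if there is a map φ : X → X′ such that every member of C equals φ⁻¹(d) for some d ∈ D. No regularity is required of φ. If C embeds in D, then VC-Dim(C) ≤ VC-Dim(D).

**Theorem 1.** *For every q there is a finite class C_q of VC-dimension at most 3 which embeds in no C_Φ of format (ℓ, s, B) with ℓ, s, B ≤ q, whatever the input dimension k. Moreover, there is a single class of finite subsets of ℕ, of VC-dimension at most 3, which embeds in no C_Φ of any format.*

The proof occupies Sections 3 to 5. The next result shows that the hypothesis is quite permissive.

**Theorem 2.** *Let C be a finite class on X.*

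*(a) If VC-Dim(C) ≤ 1, then C embeds in some C_Φ of format (2, 1, 1).*

*(b) If any two points of X lie together in at most one member of C, then C embeds in some C_Φ of format (3, 1, 18).*

*Proof.* Assume C is nonempty and X = {1, …, n}. We construct points y_c and smooth functions Θ_x on R^ℓ such that Θ_x(y_c) > 0 exactly when x ∈ c. Then we put

τ(v, y) = Σ_x χ(v − x) Θ_x(y),

where χ is smooth, supported in (−1/2, 1/2), and satisfies χ(0) = 1. Take Φ to be τ > 0. Every Θ-function is a scalar multiple of some Θ_x. A tuple with a zero coordinate, or with two proportional coordinates, has no regular points. By Sard's Theorem it therefore suffices to count components of regular fibres of tuples of Θ_x with distinct indices x.

(a) Fix c₀ ∈ C, and let U_x be the set of members which differ from c₀ at x. No pair is shattered, so any two of the U_x are nested or disjoint. We can therefore place points y_c in the plane and draw pairwise disjoint circles, the circle for x enclosing exactly the y_c with c ∈ U_x.

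Thicken the circles to disjoint annuli avoiding the points. Let Θ_x be radial, strictly monotone across its annulus, and equal to +1 on the appropriate side and −1 on the other. A regular fibre is a circle or empty when r = 1, and is empty when r = 2.

(b) Choose distinct points y_c in R³. For each x choose a smooth simple closed curve γ_x passing through exactly those y_c with x ∈ c. Make the curves straight near each y_c, with distinct directions, and otherwise disjoint. Put Θ_x(y) = ψ(dist(y, γ_x)²). Here ψ is smooth, is positive and strictly decreasing on [0, ε²), and vanishes from ε² onwards.

Take ε small. Then Θ_x is smooth and has the required signs, and its nonempty regular fibres are tori. Two of the tubes can meet only near the one point common to their curves. So for r = 2 or 3, a nonempty regular fibre is an intersection of r round cylinders. By Milnor [M64], a subset of R³ defined by quadratic equations has at most 2·3² = 18 components. ∎

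**Note:** Part (b) includes every finite projective plane. Part (a) shows that the number 3 in Theorem 1 cannot be replaced by 1.

### 2.3 Application to Neural Nets

A network with w weights and smooth activation functions is the case s = 1, ℓ = w. The activation functions may be multivariate, and need not be Pfaffian.

For each q, choose any such network which realizes C_q and has a finite bound B. The architecture, the activation functions and the encoding of the inputs may all depend on q. Theorem 1 says that w + log B tends to infinity with q. Thus the best bound which (1) can give for a class is not bounded by any function of the VC-dimension of that class.

## 3 Slices

**3.1.** We first isolate the combinatorial consequence of the hypothesis that we need. Define a property W(ℓ, B) of a finite class D on X by induction on ℓ.

D has W(0, B) if it has at most B members.

For ℓ ≥ 1, D has W(ℓ, B) if there are classes D_x on X, one for each x ∈ X and each having W(ℓ − 1, B), with the following property. For every N ⊆ X, the class D can be partitioned into at most B(|N| + 1)^ℓ parts such that

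i) all members of a part have the same trace on N;

ii) if two members of a part differ at x, then their common trace on N is also the trace of a member of D_x.

We call the D_x *slices*. They do not depend on N, and they need not be subclasses of D. Adding to X a point which lies in no member does not affect the property.

**Lemma 1.** *Suppose D has W(ℓ, B).*

*(a) D has at most B(|N| + 1)^ℓ traces on any set N.*

*(b) D has W(ℓ′, B′) whenever ℓ′ ≥ ℓ and B′ ≥ B.*

*(c) Every finite class which embeds in D has W(ℓ, B).*

*Proof.* Part (a) is immediate. Part (b) follows by induction on ℓ. When ℓ = 0, use empty slices and the partition into single members.

Part (c) is clear for ℓ = 0. For ℓ ≥ 1, let φ embed C in D, and for each c ∈ C choose d(c) ∈ D with c = φ⁻¹(d(c)). As the slice at x take {φ⁻¹(d) : d ∈ D_{φ(x)}}, which has W(ℓ − 1, B) by induction. For the set N, pull back along c ↦ d(c) the partition of D belonging to φ(N). ∎

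**3.2.** Let M be a smooth ℓ-manifold without boundary, possibly disconnected, and let (g_a), a ∈ A, be finitely many smooth functions on M. For J ⊆ A let Z_J be the common zero set of the g_a with a ∈ J, so that Z_∅ = M. Call the family *B-regular* if, for every J, zero is a regular value of (g_a)_{a∈J} and Z_J has at most B components. In particular Z_J is empty when |J| > ℓ.

**Lemma 2** (Warren). *For a B-regular family, the set where no g_a vanishes has at most B(|A| + 1)^ℓ components.*

*Proof.* Write b₀ for the number of components. We show by induction on |A|, for all M, that there are at most Σ_{J⊆A} b₀(Z_J) components. This implies the lemma, and is trivial for A = ∅.

Fix a ∈ A, and let U be the set where none of the other functions vanishes. Each component of Z_{\{a\}} ∩ U is a connected two-sided hypersurface, closed in U. Deleting it increases the number of components by at most one. So the number we want is at most b₀(U) + b₀(Z_{\{a\}} ∩ U). Apply the induction hypothesis on M and on Z_{\{a\}}. ∎

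**Lemma 3.** *Let (g_{x,a}), for x ∈ X and 1 ≤ a ≤ u, be a B-regular family on an ℓ-manifold M. Let Ψ be a Boolean function of u signs. For each y ∈ M at which none of the functions vanishes, put*

d_y = {x ∈ X : Ψ(sign g_{x,1}(y), …, sign g_{x,u}(y)) holds}.

*Then the class of all d_y has W(ℓ, u^ℓ B).*

*Proof.* If ℓ = 0, then M has at most B points. Suppose ℓ ≥ 1. Let M_x be the disjoint union of the u hypersurfaces {g_{x,a} = 0}. The functions g_{x′,a′} with x′ ≠ x form a uB-regular family on M_x. Take as slice D_x the class which they define. By induction it has W(ℓ − 1, u^ℓ B).

Given N, let U be the set where no g_{x,a} with x ∈ N vanishes. By Lemma 2, U has at most B(u|N| + 1)^ℓ ≤ u^ℓ B(|N| + 1)^ℓ components. Choose one point y for each member of the class, and partition the members according to the component of U containing that point. Then i) holds.

Suppose two members of a part differ at x, so that x ∉ N. A path in U joining their points must meet some hypersurface {g_{x,a} = 0}. By regularity, the zero sets of the remaining functions are nowhere dense in this hypersurface. Move the meeting point slightly, within the hypersurface and within its component of U, so as to avoid them. The resulting member of D_x has the required trace on N. ∎

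**Lemma 4.** *If a finite class C embeds in some C_Φ of format (ℓ, s, B), then C has W(ℓ, (2s)^ℓ B).*

*Proof.* Let φ be the embedding, and let β_c be a parameter giving c ∈ C. Consider the functions

g_{x,i,±} = ±τ_i(φ(x), ·) − ε_{x,i,±}.

Choose the numbers ε_{x,i,±} positive and smaller than every nonzero value |τ_i(φ(x), β_c)|. By Sard's Theorem and the definition of format, almost every such choice gives a B-regular family on R^ℓ.

None of these functions vanishes at any β_c. Their signs there determine whether τ_i(φ(x), β_c) is positive, zero or negative. So C is a subclass of a class as in Lemma 3, with u = 2s. Apply Lemma 1(c). ∎

## 4 Thin Tables

**4.1.** Call a class *lean* if there is no four-element set Y all of whose two-element and three-element subsets occur as traces on Y. A lean class has VC-dimension at most 3.

Throughout this section, fix a lean finite class C on X with at least three members, and an integer t ≥ 1.

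A *table* is a finite bipartite graph, with vertices called *rows* and *columns*, in which every edge has a *value* in {0, …, t}. A *copy* of one table in another is given by injections on rows and on columns which take edges to edges of the same value.

For 0 ≤ j < t, the *block of level j* is the complete bipartite table with rows C and columns X in which the edge cx has value j if x ∈ c, and value j + 1 otherwise.

A table is *thin* if it has a distinguished family of copies of blocks, called simply its blocks, such that

(T1) every 4-cycle lies in a block;

(T2) two distinct blocks share at most one row and at most one column;

(T3) every 6-cycle has a chord.

**4.2.** From a table Λ we form a class C(Λ). Its domain consists of the columns of Λ and t new points x₀, …, x_{t−1}, called *tags*. Its members are the sets

c_{r,i} = {z : rz is an edge of value ≤ i} ∪ {x_i},

where r is a row and 0 ≤ i < t.

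**Lemma 5.** *If Λ is thin, then C(Λ) is lean.*

*Proof.* For a set Y of columns, say that the row r *cuts out* c_{r,i} ∩ Y *at threshold i*. We begin with three observations.

(A) If two columns have at least two common neighbours, then exactly one block contains both columns, and it contains all their common neighbours. This follows from (T1) and (T2).

(B) If each pair among z₁, z₂, z₃ has at least two common neighbours, then one block contains all three. Otherwise the blocks K₁₂, K₁₃, K₂₃ given by (A) are distinct. Each has at least three rows, so by (T2) each K_{ab} has a row r_{ab} lying in neither of the other two. By (A), r_{ab} is not adjacent to the third column. These three rows and three columns form a chordless 6-cycle, contrary to (T3).

(C) Suppose Y lies in a block of level j, and r cuts out S ⊆ Y at threshold i, where 2 ≤ |S| < |Y|. By (A), r belongs to that block. Its values on Y are then j or j + 1. Hence i = j, and S is a trace on Y of the corresponding copy of C.

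Now suppose that a four-element set Y violates leanness. It cannot contain two tags, since no member does.

*Case 1: Y contains no tag.* The sets cut out by one row are nested. Each pair in Y lies in two triples, which must therefore be cut out by different rows. So each pair has at least two common neighbours. By (B) and (T2), Y lies in one block. By (C), C is not lean, a contradiction.

*Case 2: Y = {z₁, z₂, z₃, x_j}.* On Y₀ = {z₁, z₂, z₃}, every pair is cut out both at threshold j and at some other threshold. By (C), Y₀ lies in no block.

Let r_{ab} cut out {z_a, z_b} at threshold j. These three rows are distinct, and form a 6-cycle with Y₀. By (T3) and symmetry we may assume that r = r₁₂ is adjacent to z₃. Then each of the pairs {z₁, z₃} and {z₂, z₃} has two common neighbours. By (B), r is the only common neighbour of z₁ and z₂.

By (A), the edges rz₁ and rz₃ lie in one block, say of level j′. If {z₁, z₂} is cut out at threshold i, the row must be r, and

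j′ ≤ value(rz₁) ≤ i < value(rz₃) ≤ j′ + 1.

So i = j′. This pair is cut out at only one threshold, a contradiction. ∎

**4.3.** We use the following theorem of Reiher and Rödl [RR23, Theorems 1.7 and 13.12], in the ordered form stated in [RRS25, Theorem 3.1].

A set of copies of a graph is a *forest of copies* if it can be listed as G₁, G₂, … so that, for each j > 1, the vertices which G_j shares with G₁ ∪ … ∪ G_{j−1} either number at most one, or form an edge belonging both to G_j and to an earlier copy.

**Girth Ramsey Theorem.** *For every finite ordered graph G and all positive integers ρ, n, there are a finite ordered graph H and a family 𝓗 of ordered copies of G in H with these properties. Every ρ-colouring of the edges of H makes some member of 𝓗 monochromatic. Every set of at most n members of 𝓗 is contained in a forest of copies from 𝓗.*

**Lemma 6.** *For every thin table Λ₀ and every ρ there is a thin table Λ such that, under any ρ-colouring of the edges of Λ, there is a copy of Λ₀ in which edges of equal value have equal colour.*

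*Proof.* First, suppose two thin tables intersect in at most one vertex, or in a common edge with its two ends, the edge having the same value in both. We claim that their union is thin, with the blocks of both as its blocks. Condition (T2) is clear. A cycle lying in neither table must pass through both ends of the common edge, non-consecutively, so that edge is a chord. This gives (T3). It also gives (T1), because a 4-cycle in a bipartite graph has no chord.

Next, fix a value v and a thin table Γ. We construct a thin table Γ′ such that every ρ-colouring of Γ′ has a copy of Γ whose edges of value v all have one colour.

Let G be the graph on the vertices of Γ formed by the edges of value v, ordered with all rows before all columns. Take H and 𝓗 from the theorem, with n = 6. The rows of Γ′ are V(H) × {0}, and its columns are V(H) × {1}. For each member of 𝓗, with order isomorphism ι from G, insert a copy of Γ by sending each row r to (ι(r), 0) and each column z to (ι(z), 1). The edges and blocks of Γ′ are those of the inserted copies.

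If {h, h′}, with h < h′, is an edge of two members of 𝓗, then both inserted copies contain the edge from (h, 0) to (h′, 1), with value v. So the copies of Γ belonging to a forest are glued successively as in the first paragraph, and their union is a thin table.

Any six inserted copies lie in such a union. Consistency of the values and (T2) each concern at most two copies, while (T1) and (T3) concern at most six. Hence Γ′ is a well-defined thin table.

Given a colouring of Γ′, give each edge {h, h′} of H, with h < h′, the colour of the edge from (h, 0) to (h′, 1). If there is no such edge, use any colour. A monochromatic member of 𝓗 gives the required copy of Γ.

Finally, start with Λ₀ and apply this construction for v = 0, 1, …, t in turn. Given a colouring of the last table, pass to successive copies in the reverse order. ∎

## 5 Proof of Theorem 1

**5.1.** We need the following case of Matoušek's (p,q)-theorem [M04].

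**Piercing Theorem.** *For all integers e ≥ 1 and K ≥ 1 there is an integer T with the following property. Let 𝓢 be a family of subsets of a finite set. Suppose that, for every m ≥ 1, any m members of 𝓢 have at most K m^e nonempty Boolean atoms. Suppose also that any e + 1 members, not necessarily distinct, have a common point. Then some set of at most T points meets every member of 𝓢.*

**Note:** Matoušek states the theorem for finite subfamilies of a fixed set system whose dual shatter function is o(m^{e+1}). To obtain T depending only on e and K, apply it to the disjoint union of all the families above. That union has dual shatter function at most K m^e + 1.

**5.2.** We can now carry out the induction.

**Theorem 3.** *For all ℓ ≥ 0 and B ≥ 1 there is a lean finite class, with at least three members, which does not have W(ℓ, B).*

*Proof.* Fix B. For ℓ = 0, take the singletons of a set with B + 2 elements. Now let ℓ ≥ 1, and let C be a class as in the theorem for ℓ − 1.

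*The construction.* Put

t = B(2ℓ + 3)^ℓ + 1,

and take T from the Piercing Theorem with e = ℓ and K = 3^ℓ tB.

Let Λ₀ be the disjoint union of the blocks of levels 0, …, t − 1, formed from C, and one further component. That component consists of a row r* joined to two columns, by edges of values 0 and t. Then Λ₀ is thin, and each value 0, …, t occurs in it.

Take Λ from Lemma 6 with ρ = 2^{tT}, and put C⁺ = C(Λ). This class has at least three members, and it is lean by Lemma 5.

Suppose that C⁺ has W(ℓ, B). Let D_i be its slice at the tag x_i, and put D = D₀ ∪ … ∪ D_{t−1}. We shall embed C in some D_i.

*Step 1: the slices separate value 0 from value t.* Fix a row r. Let P_r be the set of pairs (z, z′) such that rz is an edge of value 0 and rz′ is an edge of value t. For such a pair put

S(z, z′) = {d ∈ D : z ∈ d and z′ ∉ d}.

Take any ℓ + 1 pairs in P_r, and let N be the set of their columns, so that |N| ≤ 2ℓ + 2. The t members c_{r,0}, …, c_{r,t−1} of C⁺ all have the same trace on N. This trace consists of the columns of N joined to r with value 0.

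Since t > B(|N| + 1)^ℓ, two of these members, c_{r,i} and c_{r,i′}, lie in the same part of the partition belonging to N. They differ at x_i. Therefore some member of D_i has that same trace on N. We have shown that any ℓ + 1 of the sets S(z, z′) have a common point.

By Lemma 1(a), any m of these sets have at most tB(2m + 1)^{ℓ−1} ≤ K m^ℓ atoms. The Piercing Theorem now gives at most T members of D which together meet all the sets S(z, z′).

Let I be the set of i for which D_i is nonempty. Filling unused places arbitrarily, we can choose

d_{r,i,b} ∈ D_i  (i ∈ I, 1 ≤ b ≤ T)

so that, for every (z, z′) ∈ P_r, some d_{r,i,b} contains z and omits z′. Do this for every row r.

*Step 2: one slice contains C.* Colour each edge rz of Λ by the set

{(i, b) : z ∈ d_{r,i,b}}.

There are at most 2^{tT} colours. By the choice of Λ, there is a copy of Λ₀ in which, for each v, all edges of value v have one colour κ_v.

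Apply Step 1 to the image of r* and its two columns in this copy. It gives a pair (i, b) which belongs to κ₀ but not to κ_t. Hence there is j < t such that (i, b) belongs to κ_j but not to κ_{j+1}.

Consider the block of level j in this copy, and identify its columns with X. Let r be its row corresponding to c ∈ C. For x ∈ X we have

x ∈ d_{r,i,b} ⇔ rx has value j ⇔ x ∈ c.

So C embeds in D_i, which has W(ℓ − 1, B). By Lemma 1(c), C has W(ℓ − 1, B), a contradiction. ∎

**5.3.** *Proof of Theorem 1.* By Theorem 3, choose a lean finite class C_q which does not have W(q, (2q)^q q). Lemmas 4 and 1(b) show that it has the required property.

For the second assertion, place the C_q on disjoint finite subsets of ℕ, and take the class of all their members. If every pair in a four-element set occurs as a trace, that set lies in the domain of a single C_q. So this class is lean. An embedding of it in some C_Φ would restrict to an embedding of every C_q. ∎

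## 6 Generalization and Prospects

**6.1.** Smooth families entered the proof only through Lemma 4. Two other standard sources of finite VC-dimension also give the property W.

First, let D be a finite class of *Littlestone dimension* at most q [L88]. For q = 0, this means that D has at most one member. For q ≥ 1, it means that for each x one of the subclasses {d : x ∈ d} and {d : x ∉ d} has Littlestone dimension at most q − 1. Take that subclass as the slice at x, and partition D by traces on N. Since VC-Dim(D) ≤ q, Sauer's Lemma gives at most (|N| + 1)^q parts. Of two members which differ at x, one lies in the slice. By induction, D has W(q, 1).

Second, a finite class D is *ample* if it shatters exactly |D| sets. We use the following facts [CCMW22, Theorem 3.2]. Any two members of an ample class are joined, within the class, by a shortest path of the Hamming cube. Moreover, each class

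D_x = {d ∈ D : x ∉ d and d ∪ {x} ∈ D}

is again ample. Suppose VC-Dim(D) ≤ q. If q = 0, then D has at most one member. Otherwise each D_x has VC-dimension at most q − 1. A shortest path between two members which agree on N and differ at x preserves the trace on N and passes through D_x. Partitioning again by traces, we see by induction that D has W(q, 1).

Even taken together, these three sources do not account for all classes of bounded VC-dimension.

**Theorem 4.** *For every q there is a finite class C of VC-dimension at most 3, on a set X, with the following property. Let D₁, …, D_q be classes on X, each of which*

*i) embeds in some C_Φ of format (ℓ, s, B) with ℓ, s, B ≤ q, or*

*ii) has Littlestone dimension at most q, or*

*iii) embeds in a finite ample class of VC-dimension at most q.*

*Then there is no Boolean operation Ψ for which C ⊆ {Ψ(d₁, …, d_q) : d_i ∈ D_i}.*

*Proof.* Each D_i has W(q, (2q)^q q). By Theorem 3, it suffices to show that W is preserved by Boolean operations, with controlled constants.

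Complementing all members preserves W(ℓ, B), since we can complement the members of the slices. If D has W(ℓ, B) and D′ has W(ℓ, B′), then the family D ∪ D′ has W(ℓ, B + B′). This follows by induction, taking unions of slices.

Now let D have W(ℓ, B), let D′ have W(ℓ′, B′), and put

D ⊓ D′ = {d ∩ d′ : d ∈ D, d′ ∈ D′}.

We claim that this class has W(ℓ + ℓ′, 2^{ℓ+ℓ′}BB′), and argue by induction on ℓ + ℓ′. The case ℓ = ℓ′ = 0 is clear.

Otherwise choose one representation d ∩ d′ for each member. Given N, partition the members according to the pair of parts containing d and d′. A factor with first parameter zero is partitioned into single members and given empty slices. There are at most BB′(|N| + 1)^{ℓ+ℓ′} parts.

If two members of a part differ at x, then their first factors or their second factors differ at x. Their common trace on N is therefore a trace of

(D_x ⊓ D′) ∪ (D ⊓ D′_x).

By induction this class has W(ℓ + ℓ′ − 1, 2^{ℓ+ℓ′}BB′), so it serves as the slice at x. This proves the claim.

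Every Ψ is given by a formula in intersection and complement whose size is bounded in terms of q. Allowing independent choices at repeated occurrences of a variable only enlarges the class. Lemma 1 completes the proof. ∎

**Note:** The special case of one ample class gives a negative answer to [CCHMY24, Open Question 1]. That case needs less, because any two members of an ample class which agree on N are joined by a path preserving their trace. The many thresholds and the Piercing Theorem are what handle disconnected cells and Boolean combinations.

**6.2.** Two questions remain. Does Theorem 1 hold with 2 in place of 3? Our construction does not decide this, and by Theorem 2(b) projective planes cannot serve as examples. Also, how quickly must ℓ + log s + log B grow with the size of the domain, for classes of VC-dimension 3? The repeated use of the Girth Ramsey Theorem gives no useful rate.
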